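# Exact Convergence Rates of CFR+ and Their Dependence on the Initial Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

CFR+ is a standard solver for two-player zero-sum games. Its guarantee is $O(T^{-1/2})$, but its observed error usually falls faster, at a rate that varies from game to game. Initial regret reduction (IRR) rescales the first regret once and is known to preserve the guarantee. That leaves open whether one round can have a lasting effect.

We compute exact rates on matrix games. Near a generic equilibrium with $n$ actions per player, CFR+ oscillates in $n-1$ modes, whose shares obey a replicator equation with an explicit matrix $C$. Each stable mode $j$ attracts an open set of initial regrets, on which exploitability is asymptotic to a constant times $T^{-1+1/(4-C_{jj})}$. In $2\times2$ games the law is global, and on a standard benchmark it gives $T^{-313/411}$. In larger games the initial regret can select the exponent. We construct a $4\times4$ game on which IRR improves the rate from nearly $T^{-1/2}$ to better than $T^{-0.72}$, and another on which it does the reverse.

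## 1 Introduction

Counterfactual regret minimization (Zinkevich et al., 2007) solves zero-sum games by running a regret minimizer at every decision point. CFR+ (Tammelin, 2014) clips regrets at zero and updates the players in turn. It tends to beat its $T^{-1/2}$ bound, but need not reach $1/T$: Farina et al. (2019) measured roughly $T^{-0.74}$ on a $2\times2$ game.

Initialization matters too. A dominated action inflates the first regret of the other actions and slows the solver (Brown & Sandholm, 2019). IRR (Anonymous, 2027) shrinks that regret once. Its analysis shows that the regret bound changes by an additive constant, which suggests that the effect is temporary.

We show that the effect can be permanent, and that the same mechanism produces the unusual exponents. Our contributions are the following.

- We derive the long-run dynamics of unmodified CFR+ near the equilibrium of almost every matrix game without a pure equilibrium (Theorem 1). This gives closed-form exponents for the average and the last iterate (Theorem 2).
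- We prove global results. In $2\times2$ games we determine the rate and its dependence on the initial scale (Theorem 3). For generic fully mixed games of any size, we rule out the rate $1/T$ for runs with unbounded regrets, and prove a rate close to $T^{-5/7}$ when the equilibrium is nearly uniform (Theorem 4).
- We prove that IRR can change the exponent of CFR+ in either direction (Theorem 5).

## 2 Preliminaries

Player 1 maximizes $x_1^\top Ax_2$ and player 2 minimizes it. Player $k$ stores a regret vector $R_k\ge0$ and plays $x_k=R_k/\|R_k\|_1$, or the uniform strategy if $R_k=0$. A round of CFR+ applies

$$R_k'=[R_k+r_k]^+,\qquad r_k=u_k-\langle x_k,u_k\rangle\mathbf 1,$$

first with $u_1=Ax_2$ and then with $u_2=-A^\top x_1'$. Primes mark updated values, $\Delta$ is the change over a round, and $|\cdot|$ is the Euclidean norm.

The exploitability of a profile is $\frac12(\max Ax_2-\min A^\top x_1)$. We write $\varepsilon_T$ for the exploitability of the average of the first $T$ profiles with weights $t^\gamma$, for any fixed $\gamma\ge0$.

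The standard start is $R_1=R_2=0$. IRR with parameter $\lambda<1$ multiplies each player's first nonzero regret vector by

$$s=\sum_i\big[x_i'-\lambda|x'|^2\big]^+, \tag{1}$$

where $x'$ is the strategy which that vector induces. This is equation (3) of Anonymous (2027), simplified using $\langle x,r\rangle=0$. A *run* is a sequence of rounds from nonzero $R_1,R_2$. The standard start, with or without IRR, becomes a run once both vectors are nonzero.

## 3 The persistence of the initial regret

This section is informal and previews the mechanism.

### 3.1 Two actions

Suppose the regrets have size $\rho$ and the strategies circle a nearly uniform equilibrium at distance $a$. Each round adds order $a^2$ to $\rho^2$. Alternation almost conserves the energy $\rho a^2$, and averaging its small loss over a cycle shows that $\rho^{3/2}a^2$ stays constant. Hence $\rho^{7/2}$ grows linearly, and the error $\rho/T$ has order $T^{-5/7}$. The conserved quantity is fixed early in the run, so it records the initial scale.

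### 3.2 Three actions

With three actions there are two oscillations, or modes. Each makes the players' step sizes fluctuate in a way that reinforces that mode. The mode that starts ahead takes over. The modes have different exponents, so a small change in the first round can change the rate.

## 4 The modes of a game

**Construction.** Subtract the value from $A$. Suppose that:

- an equilibrium $(x_1^*,x_2^*)$ has supports of equal size $n\ge2$;
- all other actions are strictly worse against it;
- the block $A_0$ on the supports has rank $d=n-1$.

The equilibrium is then unique. Put $m_k=|x_k^*|$ and take the singular value decomposition

$$m_1m_2A_0=\sum_{j=1}^d\sigma_j\,e_{1j}e_{2j}^\top,\qquad b_{kj}=-m_k\langle\mathbf 1,e_{kj}\rangle .$$

The $e_{kj}$ form an orthonormal basis of $(x_k^*)^\perp$. The quantity $|b_k|^2=nm_k^2-1$ vanishes exactly when $x_k^*$ is uniform on its support.

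We call the game *generic* if, in addition, the $\sigma_j$ are linearly independent over $\mathbb Q$ and $b=(b_1,b_2)\ne0$. Almost every game without a pure equilibrium is generic. Define $C=C^{(1)}+C^{(2)}$ by

$$C^{(k)}_{lj}=\frac{2\sigma_j^2\,b_{kl}^2}{\sigma_l^2-4\sigma_j^2}\quad(l\ne j),\qquad C^{(k)}_{jj}=\frac14-b_{kj}^2-\frac12\sum_{l\ne j}C^{(k)}_{lj}. \tag{2}$$

Mode $j$ is *stable* if $C_{jj}<2$ and $C_{lj}<C_{jj}$ for all $l\ne j$. Put

$$\beta_j=\frac1{4-C_{jj}}.$$

**State variables.** We describe the size of the regrets by

$$\rho_k=m_k|R_k|,\qquad \eta=(\rho_1\rho_2)^{-1/2},\qquad \mu_k=\eta\rho_k,\qquad \nu=\log\mu_1=-\log\mu_2 .$$

Thus $\eta$ is an effective step size and $\nu$ is the imbalance between the players. We describe the distance from equilibrium by

$$v_{kj}=\frac{\langle e_{kj},x_k\rangle}{m_k},\qquad a_j^2=\sum_k\mu_kv_{kj}^2,\qquad a^2=\sum_ja_j^2 .$$

Finally, the size $I$ of the oscillation, the mode shares $p_j$, and the clock increment $\tau$ are

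$$I=\frac{a^2}{\eta^2},\qquad p_j=\frac{\sigma_j^2a_j^2}{\sum_l\sigma_l^2a_l^2},\qquad \tau=\frac{\eta^2}4\sum_j\sigma_j^2a_j^2 .$$

## 5 Theoretical guarantees

We first describe the dynamics near equilibrium, then give the global results and the effect of IRR. The proofs are in the appendix.

### 5.1 Averaged dynamics and exact exponents

Write $C(\nu)=e^{-\nu}C^{(1)}+e^{\nu}C^{(2)}$.

**Theorem 1 (Averaged dynamics).** *Fix a generic game, a bound on $|\nu|$, and an integer $N\ge1$. Consider states supported on the equilibrium supports, with $a>0$ and $a+\eta$ small. There are functions of the state*

$$\tilde\rho_k=\rho_k+O(a^2),\qquad \tilde I=I\,(1+O(a+\eta)),\qquad \tilde p=p+O(a+\eta)$$

*such that*

$$\Delta\log\tilde\rho_k=\tau\big[\mu_k^{-1}+O(a+\eta)\big], \tag{3}$$

$$\Delta\log\tilde I=\tau\Big[\sum_l\frac{a_l^2}{a^2}(C(\nu)p)_l+O(a+\eta)\Big], \tag{4}$$

*and, when $a^N\le\eta$,*

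$$\Delta\tilde p_l=\tau\Big[p_l\big((C(\nu)p)_l-p^\top C(\nu)p\big)+O\big(a+\eta+a^N/\eta\big)\Big]. \tag{5}$$

*For fixed $\sigma$, the implied constants are locally uniform in $b$, including near $b=0$.*

Say that a run *has exponent $\beta$* if there is $K>0$ such that, at round $T$, both $\rho_k\sim KT^\beta$, the last iterate has exploitability $\Theta(T^{\beta-1/2})$, and

$$\varepsilon_T\sim K\,\frac{(\gamma+1)\beta}{2(\gamma+\beta)}\sum_k\Big(\frac{\|x_k^*\|_\infty}{m_k^2}-1\Big)\,T^{\beta-1}. \tag{6}$$

The sum is positive in a generic game. The averaging weight $\gamma$ affects only the constant.

**Theorem 2 (Exact exponents).** *In a generic game, each stable mode $j$ has a nonempty open set of initial regrets on the equilibrium supports from which the run has exponent $\beta_j$.*

For fixed $\sigma$ and small $b$, the matrix $C$ is close to $\frac12\mathrm{Id}$, so all $n-1$ modes are stable.

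### 5.2 Global results

**Theorem 3 (Two actions).** *Let a generic $2\times2$ game have equilibrium $(x,1-x),(y,1-y)$, and put*

$$\beta=\frac1{\frac72+(2x-1)^2+(2y-1)^2}.$$

*(a) Every run with unbounded regrets has exponent $\beta$.*

*(b) The regrets are unbounded if the run does not start at equilibrium and $3\rho_1\rho_2>\sigma_1^2$ at some round.*

*(c) Fix nonzero $R_1,R_2$ whose strategies are not the equilibrium. The run from $(MR_1,MR_2)$ has $K=\Theta(M^{1-2\beta})$ as $M\to\infty$.*

An inflated first regret therefore multiplies the error by a power of $M$, and this factor never decays.

**Theorem 4 (Any number of actions).** *Let the game be generic with a fully mixed equilibrium.*

*(a) There is $\delta>0$ such that every run with unbounded regrets has $\limsup_T T^{1-\delta}\varepsilon_T=\infty$. A run from $(MR_1,MR_2)$ that does not start at equilibrium has unbounded regrets for all large $M$.*

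*(b) Fix $\sigma$ and $\delta>0$. If $|b|$ is small enough, then in every run the last iterate converges and $\varepsilon_T=O(T^{-5/7+\delta})$.*

### 5.3 One reduction changes the exponent

**Theorem 5.** *Let $\delta>0$ and $\lambda\in[0.999,1)$. There is a $4\times4$ game on which, from the standard start, CFR+ has an exponent in $(\frac12-\delta,\frac12)$ and CFR+ with IRR has an exponent below $0.28$. There is another $4\times4$ game on which the two roles are exchanged.*

The range of $\lambda$ includes the value $0.99999$ used by Anonymous (2027). Each game consists of a $3\times3$ block and one strictly dominated action per player.

## 6 Worked examples

The numbers below come from the formulas; we report no simulations.

| Game | $A$ | $\beta$ | Rate of $\varepsilon_T$ |
|---|---|---|---|
| Smallmatrix (Farina et al., 2019) | $((5,-1),(0,1))$ | $98/411$ | $T^{-313/411}\approx T^{-0.762}$ |
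| NFG-2 (as in Anonymous, 2027) | $((1,0),(0,2))$ | $18/67$ | $T^{-49/67}\approx T^{-0.731}$ |

Both rates hold from the standard start. The condition of Theorem 3(b) reads

$$3|R_1||R_2|>(A_{11}-A_{12}-A_{21}+A_{22})^2m_1^3m_2^3 .$$

For Smallmatrix the right side is below $15$, and after two rounds $|R_1|\ge2$ and $|R_2|\ge3$. For NFG-2 it is below $2$, and after two rounds both norms are at least $1$.

Cai et al. (2025) observed that the last iterate of CFR+ does not converge on $A=((3,0,-3),(0,3,-4),(0,0,1))$. For this game $\sigma_2^2/\sigma_1^2\approx3.98$, just below the pole in (2). We find $C_{11}\approx54$ and $C_{22}\approx-0.63<C_{12}\approx-0.02$, so neither mode is stable. This suggests that a near 1:2 resonance causes the failure, although it does not prove nonconvergence of that particular run.

## 7 Related work

**Rates of regret matching.** Burch et al. (2019) prove the CFR+ bound under alternation, using the fact that each update improves the updating player's payoff. We use that fact and the monotonicity of the regret norm (see Zhang et al., 2025). Farina et al. (2023) exhibit instability of regret matching+ and its predictive version. Li and Huang (2026a) study why alternation helps. Nguyen et al. (2026) give negative results for alternating predictive regret matching+ and guarantees for a half-weight prediction. We know of no earlier formula for the exponent of CFR+ as a function of the game.

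**Initialization.** Li and Huang (2026b) study linear convergence of a scale-invariant variant through its limiting step size, which a large initial regret makes small. In our setting the step size tends to zero, and the initialization selects among different power laws.

**Alternation as a symplectic method.** Bailey et al. (2020) found the conserved energy of alternating gradient play, whose bilinear correction we borrow. Wibisono et al. (2022) and Katona et al. (2024) analyze alternating mirror descent with a fixed step size through modified Hamiltonians. Normal forms and adiabatic invariants are classical (Arnold et al., 2006). The new ingredient here is the feedback between the oscillation and the step sizes, which produces (2).

## 8 Conclusion

On matrix games, the convergence exponents of CFR+ are explicit functions of the equilibrium and the singular value decomposition of the payoffs. The initial regret can determine both the constant and the exponent. Theorem 2 is local for three or more actions, and we do not treat prediction or games with several information sets per player.

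## Appendix

Appendix A gives exact identities, Appendix B proves Theorem 1, and Appendix C proves Theorems 2–5.

We work on the equilibrium supports. Near equilibrium this loses nothing: an outside action has negative instantaneous regret, so its accumulated regret stays zero. When $a+\eta$ is small, no action in the supports is clipped. Write $\Sigma=\mathrm{diag}(\sigma_j)$.

## A Exact identities

Fix a player and drop the index $k$. Let $(H,W)$ be the coordinates of $mR$ in the orthonormal basis $(x^*/m,e_1,\dots,e_d)$. Then $H=\langle x^*,R\rangle$ and $\rho^2=H^2+|W|^2$.

In this basis $m\mathbf 1=(1,-b)$ and $mu=(0,g)$, where $g_1=\Sigma v_2$ and $g_2=-\Sigma v_1'$. Put $\pi=\langle x,u\rangle=\langle v,g\rangle$, so that $mr=(-\pi,\,g+\pi b)$. For $D=W+Hb$, an update without clipping is

$$D'=D+g,\qquad \rho'^2=\rho^2+|g+\pi b|^2+\pi^2. \tag{7}$$

Define

$$z=\frac D\rho-b,\qquad f=1-\frac H\rho,\qquad \ell=\frac{H-\langle b,W\rangle}\rho=\frac m{|x|},\qquad h=1-\frac1\ell .$$

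**Lemma 1.** *The vector $z$ is a smooth coordinate on a neighborhood of the simplex and vanishes at $x^*$. We have $f\asymp|z|^2$ and $\nabla f=v$. At fixed $D$, $\partial_\rho(\rho f)=h$. Moreover,*

$$v=z+\tfrac12|z|^2b+\langle b,z\rangle z+O(|z|^3),\qquad h=-\langle b,v\rangle-\tfrac12|v|^2+O(|v|^3).$$

*Proof.* The linear map $R\mapsto D$ has kernel $\mathbb R\mathbf 1$. It is therefore a diffeomorphism on the open hemisphere around $\mathbf 1$, which contains all nonnegative directions.

With $w=W/\rho=z+bf$ we have $(1-f)^2+|w|^2=1$. This gives $f=\frac12|z|^2(1+\langle b,z\rangle)+O(|z|^4)$, and $f>0$ away from $x^*$. Differentiating the identity gives $\nabla f=w/\ell=v$. Finally, $\partial_\rho(\rho f)=f-\langle z+b,v\rangle$, which equals $1-1/\ell$ because $z+b=w+(1-f)b$. The expansions follow. ∎

Let $c_k=R_k'-R_k-r_k\ge0$ be the amount added by clipping, and put $\kappa_k=\rho_k'-\rho_k$. Define the energy

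$$E=\rho_1f_1+\rho_2f_2+\tfrac12\langle v_1,\Sigma v_2\rangle .$$

**Lemma 2.** *In a fully mixed game, $\kappa_k\ge0$ and the following hold.*

*(i) We have $\langle R_k,c_k\rangle=O(|c_k|)$ and*

$$\Delta E=\sum_k\Big[\kappa_kh_k'+\frac{\kappa_k^2+m_k^2\langle R_k,c_k\rangle}{2\rho_k'\ell_k'}-\langle x_k^*,c_k\rangle\Big].$$

*(ii) At every round $t$, $\rho_1^t\le\rho_1^0+O(1+\rho_2^t)$, and symmetrically. In particular $\nu$ is bounded along a run.*

*(iii) Along a run, $\Delta(\rho_1^2+\rho_2^2)\asymp a^2$.*

*(iv) A run that does not start at equilibrium never reaches it.*

*Proof.* Since $\langle R,r\rangle=\langle R',c\rangle=0$,

$$|R'|^2-|R|^2=|r+c|^2+2\langle R,c\rangle,\qquad \iota:=\langle x'-x,u\rangle=\frac{|R'|^2-|R|^2-\langle R,c\rangle}{\|R'\|_1}.$$

Hence $\kappa\ge0$ and $\iota\asymp\kappa$.

The payoff $\langle v_1,\Sigma v_2\rangle$ is bounded and changes by $\iota_1-\iota_2$ in a round. Summing proves (ii).

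Next, $\Delta(H_1+H_2)=\iota_1+\sum_k\langle x_k^*,c_k\rangle$, so

$$\Delta E=\sum_k\big(\kappa_k-\tfrac12\iota_k-\langle x_k^*,c_k\rangle\big).$$

Substituting the formula for $\iota$, with $m^2\|R'\|_1=\rho'\ell'$, gives the identity in (i). A clipped coordinate of $R$ is at most $\|r\|_\infty$, which gives the bound.

For (iii), $|R'|^2-|R|^2$ lies between $|[r]^+|^2$ and $|r|^2$. Also

$$\max r_1+\max r_2=\max u_1+\max u_2+\iota_1 .$$

Since $u_k\perp x_k^*>0$, we have $\max u_k\asymp|g_k|$. Finally $|g_1|+|g_2|\asymp a$, because $v_1'-v_1=O(\eta|v_2|)$.

For (iv), suppose a round ends at equilibrium. Then $u_2=0$, so $x_2=x_2^*$. Thus $u_1=0$ and $x_1=x_1^*$. ∎

## B Proof of Theorem 1

Put $\zeta_k=\sqrt{\mu_k}\,z_k$, $V_k=\sqrt{\mu_k}\,v_k$ and $\hat b_k=b_k/\sqrt{\mu_k}$. By Lemma 1, the function $\mathsf H=\sum_k\mu_kf_k$ satisfies $\nabla_{\zeta_k}\mathsf H=V_k$, and

$$V_k=\zeta_k+Q_k+O(a^3),\qquad Q_k=\tfrac12|\zeta_k|^2\hat b_k+\langle\hat b_k,\zeta_k\rangle\zeta_k .$$

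Below, "smooth" means smooth in $(\zeta,\eta,\nu,b)$, including at $\eta=0$. We write $\partial_k$ for the derivative in $\rho_k$ at fixed $D_1,D_2$.

**Step 1: split the round.** By (7), a round raises $\rho_1$ by $\kappa_1$ at fixed $D$, applies the map

$$S:\qquad\zeta_1'=\zeta_1+\eta\Sigma V_2,\qquad\zeta_2'=\zeta_2-\eta\Sigma V_1'$$

with both norms frozen, and then raises $\rho_2$ by $\kappa_2$. The map $S$ preserves the form $\sum_j\sigma_j^{-1}d\zeta_{1j}\wedge d\zeta_{2j}$.

The function $\chi_k=\kappa_k/\eta$ is smooth and $O(a^2)$. At $\eta=0$,

$$\begin{aligned}\chi_1&=\tfrac12|\Sigma V_2|^2+\langle V_1,\Sigma V_2\rangle\langle\hat b_1,\Sigma V_2\rangle+O(a^4),\\ h_1&=-\langle\hat b_1,V_1\rangle-\frac{|V_1|^2}{2\mu_1}+O(a^3).\end{aligned} \tag{8}$$

**Step 2: invariants of the frozen map.** Jets of a fixed order of symplectic maps fixing $0$ form a Lie group, and $S$ is the identity at $\eta=0$. Taking logarithms shows that $S$ agrees, up to $O(\eta a^{N+3})$, with the time-$\eta$ flow of a smooth Hamiltonian that equals $\mathsf H$ at $\eta=0$. A smooth linear symplectic change makes its quadratic part a sum of oscillators with frequencies $\sigma_j+O(\eta)$.

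We use Birkhoff's theorem (Arnold et al., 2006). If the frequencies satisfy no nonzero integer relation of $\ell_1$ norm at most $N+3$, then a local symplectic change tangent to the identity makes the Hamiltonian a polynomial in the squared amplitudes, up to $O(a^{N+4})$. The change depends smoothly on parameters. The hypothesis holds for small $\eta$.

Write the new coordinates as $(\alpha_j\cos\theta_j,-\alpha_j\sin\theta_j)$. Then

$$\alpha_j^2=a_j^2+O(a^2(a+\eta)).$$

In these coordinates $S$ is a rotation by angles $\eta(\sigma_j+O(\eta))$, up to $O(\eta a^3)$. It changes $J_l=\alpha_l^2/\eta^2$ by $O(a^{N+4}/\eta)$.

The function $G_{kl}=\eta\,\partial_kJ_l$ is smooth and $O(a)$. By Step 1,

$$\Delta J_l=P_l+O(a^{N+4}/\eta),$$

where $P_l$ is smooth, is $O(a^3)$, and equals $\sum_k\chi_kG_{kl}$ at $\eta=0$.

**Step 3: remove oscillating terms.** Expand in monomials in $\alpha_je^{\pm i\theta_j}$, and let an overline denote the average over $\theta$. A monomial of degree at most four that depends on $\theta$ is an eigenvector of the rotation. Its eigenvalue is $1+i\eta\varphi+O(\eta^2)$ with $\varphi\ne0$.

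Dividing monomial by monomial gives a smooth $F=O(a^3)$ with

$$(F\circ S-F)/\eta=P_l-\overline{P_l}+O(a^5).$$

Raising a norm moves $\zeta$ by $O(\eta^2a^2)$, so it changes $F/\eta$ by $O(\eta a^4)$. Cubic terms have average zero. Hence $\tilde J_l=J_l-F/\eta$ satisfies

$$\Delta\tilde J_l=\sum_k\overline{\chi_kG_{kl}}\,\Big|_{\eta=0}+O\big(a^4(a+\eta+a^N/\eta)\big). \tag{9}$$

The same construction for the quadratic part of $\chi_k$ gives $\tilde\rho_k=\rho_k+O(a^2)$ with

$$\Delta\tilde\rho_k=\frac\eta4\sum_j\sigma_j^2a_j^2\,(1+O(a+\eta)).$$

This proves (3).

**Step 4: identify the contributing harmonics.** Evaluate all smooth functions at $\eta=0$. For fixed norms, the map from $D$ to $\eta^{-1}$ times the new coordinates is symplectic, for forms that do not depend on the norms. Its derivative $\partial_k$ is therefore a Hamiltonian vector field. It follows that $G_{kl}$ is a $\theta_l$-derivative, so each of its harmonics involves $\theta_l$.

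Apply $\partial_k$ to $\sum_lJ_l=\eta^{-2}(2\mathsf H+O(a^4))$ and use Lemma 1:

$$\sum_lG_{kl}=2h_k+\mathsf H/\mu_k+O(a^3). \tag{10}$$

Let $\Pi_l$ keep the harmonics that are nonzero multiples of $\theta_l$. Then $\Pi_lG_{kl}=2\Pi_lh_k$ through degree two.

Let a superscript $[i]$ denote the part of degree $i$. By (8),

$$\chi_1^{[2]}=\tfrac14\sum_j\sigma_j^2\alpha_j^2(1-\cos2\theta_j),\qquad \Pi_lh_1^{[1]}=-\hat b_{1l}\alpha_l\cos\theta_l .$$

Among the harmonics of $\chi_1^{[2]}$, only $2\theta_l$ can pair with $G_{1l}$. Thus, through degree four,

$$\overline{\chi_1G_{1l}}=-\tfrac14\sigma_l^2\alpha_l^2X-2\hat b_{1l}\alpha_lY, \tag{11}$$

where $X$ is the coefficient of $\cos2\theta_l$ in $h_1^{[2]}$ and $Y=\overline{\chi_1^{[3]}\cos\theta_l}$.

**Step 5: compute the coefficients.** Through degree two, the flow of $\mathsf H$ satisfies $\dot V_1=\Sigma V_2+\dot Q_1$ and $\dot V_2=-\Sigma V_1+\dot Q_2$, where the dot is $\sum_j\sigma_j\partial_{\theta_j}$. On a harmonic of frequency $\varphi$ this gives

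$$V_{1j}^{[2]}=\frac{-\varphi^2Q_{1j}+\sigma_j\dot Q_{2j}}{\sigma_j^2-\varphi^2},\qquad V_{2j}^{[2]}=\frac{-\varphi^2Q_{2j}-\sigma_j\dot Q_{1j}}{\sigma_j^2-\varphi^2}.$$

Both $Q_k$ contain only cosines. Since $X$ uses the cosines of $V_1^{[2]}$ and $Y$ uses the sines of $V_2^{[2]}$, only $Q_1$ contributes. Put $\Gamma_{lj}=\sigma_j^2/(\sigma_l^2-4\sigma_j^2)$.

The coefficient of $\cos2\theta_l$ in $Q_{1j}$ is $\frac14\alpha_l^2\hat b_{1j}$ for $j\ne l$, and $\frac34\alpha_l^2\hat b_{1l}$ for $j=l$. By (8),

$$X=\alpha_l^2\Big(-\frac1{4\mu_1}-\hat b_{1l}^2+\sum_{j\ne l}\Gamma_{jl}\hat b_{1j}^2\Big).$$

The cubic part of $\chi_1$ is $-\sum_j\sigma_j^2\alpha_j\sin\theta_j\,V_{2j}^{[2]}$ plus the product term in (8). There are three contributions to $Y$.

- The product term contributes $\frac18\hat b_{1l}\sigma_l^2\alpha_l^3$.
- For $j=l$, the coefficient of $\sin2\theta_l$ in $V_{2l}^{[2]}$ is $-\frac12\hat b_{1l}\alpha_l^2$. This contributes another $\frac18\hat b_{1l}\sigma_l^2\alpha_l^3$.
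- For $j\ne l$, $Q_{1j}$ contains $\frac12\hat b_{1l}\alpha_l\alpha_j\sum_\pm\cos(\theta_j\pm\theta_l)$. This contributes
$$-\tfrac18\hat b_{1l}\alpha_l\sigma_j^2\alpha_j^2\sum_\pm\frac{\sigma_j(\sigma_j\pm\sigma_l)}{\sigma_j^2-(\sigma_j\pm\sigma_l)^2}=-\tfrac14\hat b_{1l}\alpha_l\Gamma_{lj}\sigma_j^2\alpha_j^2 .$$

Substituting into (11) gives

$$\overline{\chi_1G_{1l}}=\frac{\alpha_l^2}{4\mu_1}\sum_jC^{(1)}_{lj}\sigma_j^2\alpha_j^2 .$$

Exchanging the players and negating one basis gives the formula for player 2. The main term of (9) is therefore $\tau J_l\,(C(\nu)p)_l$, within the stated error. Setting $\tilde p_l=\sigma_l^2\tilde J_l/\sum_j\sigma_j^2\tilde J_j$ proves (5).

**Step 6: the total size.** We have $2E/\eta=I(1+O(a+\eta))$. By Lemma 2(i), $\Delta(2E/\eta)$ is itself smooth and $O(a^3)$, with no remainder involving $1/\eta$. At $\eta=0$ it equals $\sum_k\chi_k(2h_k+\mathsf H/\mu_k)$, which by (10) is $\sum_lP_l+O(a^5)$. Correcting it as in Step 3 gives $\tilde I$ and proves (4). ∎

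## C Omitted proofs

We form $\tilde\eta$, $\tilde\nu$ and $\tilde a$ from $\tilde\rho_k$ and $\tilde I$ by the formulas of Section 4. By (3),

$$\Delta\log\tilde\eta=-\tau[\cosh\nu+O(a+\eta)],\qquad\Delta\tilde\nu=-\tau[\sinh\nu+O(a+\eta)]. \tag{12}$$

**Lemma 3.** *Suppose $C_{jj}<2$, $a,\eta,\nu\to0$, $p_j\to1$, and $I\eta^{C_{jj}}\to\Lambda\in(0,\infty)$. Then the run has exponent $\beta=\beta_j$, with $K=(\sigma_j^2\Lambda/(4\beta))^\beta$.*

*Proof.* We have $\tau\sim\frac14\sigma_j^2\Lambda\eta^{1/\beta}$. By (12), $\Delta\tilde\eta^{-1/\beta}\to\sigma_j^2\Lambda/(4\beta)$, so $\rho_k\sim KT^\beta$. The last iterate has exploitability of order $a=\eta\sqrt I\asymp T^{\beta-1/2}$.

Clipping eventually stops, and $D_k=KT^\beta(b_k+o(1))$. By (7) and partial summation, the weighted average of $g_k$ is

$$K\,\frac{(\gamma+1)\beta}{\gamma+\beta}\,T^{\beta-1}(b_k+o(1)).$$

The finitely many earlier rounds, and the one-round shift in $g_2$, contribute $O(1/T)$. The utility vector corresponding to $g=b_k$ is $x_k^*/m_k^2-\mathbf 1$. Exploitability is half the sum of the largest entries of the two average utility vectors, which gives (6). ∎

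**Proof of Theorem 2.** Choose $N$ with $N(2-C_{jj})>4$. Put

$$U=|\tilde\nu|+\sum_{l\ne j}|\tilde p_l|,\qquad Z=\tilde a+\tilde\eta+\tilde a^N/\tilde\eta .$$

While $U+Z$ is small, (4) and (12) give

$$\Delta\log\tilde a=\tau\big[\tfrac12C_{jj}-1+O(U+Z)\big],\qquad\Delta\log\tilde\eta=-\tau[1+O(U+Z)].$$

Together with (5), (12) and stability, this yields constants $c_0,L>0$ with

$$Z'\le(1-2c_0\tau)Z,\qquad U'\le(1-2c_0\tau)U+L\tau Z .$$

So $B=U+LZ/c_0$ satisfies $B'\le(1-c_0\tau)B$. If $B$ starts small it stays small, and $\sum\tau B<\infty$.

Since $\Delta\log(\tilde I\tilde\eta^{C_{jj}})=O(\tau B)$, the product $\tilde I\tilde\eta^{C_{jj}}$ has a finite positive limit. Also $\sum\tau=\infty$: otherwise $\tilde I$ and $\tilde\eta$ would have positive limits, and $\tau$ would not tend to zero. Hence $B\to0$ and Lemma 3 applies.

The conditions that $B$ is small and $a>0$ are open. To meet them, take $\rho_1=\rho_2$ large and a sufficiently small displacement along mode $j$. ∎

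**Proof of Theorem 3.** Here $d=1$, $\sigma=\sigma_1$ and $C^{(k)}=\frac14-b_k^2$. Since $b_1^2=(2x-1)^2$ and $b_2^2=(2y-1)^2$, we have $\beta=\beta_1$.

*Reaching small amplitude.* Fix a small $a_0$, and suppose the norms are large. In one dimension $m^2|r|^2=g^2/\ell^2$, so

$$\kappa=\frac{g^2}{2\rho\ell^2}+O(\eta|c|+\eta^2).$$

Since $\ell-1=-f-bw$, with $w$ as in Lemma 1,

$$\frac h{\ell^2}=\frac{\ell-1}{\ell^3}\le\frac{\ell-1}\ell\le-bv .$$

Lemma 2(i) now gives, for some $c_0>0$,

$$\Delta E\le-\frac{\sigma^2}2\Big(\frac{b_1v_1v_2^2}{\rho_1}+\frac{b_2v_2v_1^2}{\rho_2}\Big)-c_0(|c_1|+|c_2|)+O(\eta^2).$$

Let $\Phi_k(z_k)$ be an antiderivative of $v_k^2$, and define the bounded function

$$F=\frac\sigma2\Big(b_1\frac{\rho_2}{\rho_1}\Phi_2-b_2\frac{\rho_1}{\rho_2}\Phi_1\Big).$$

We have $\Delta z_k=g_k/\rho_k+O(\eta|c_k|+\eta^2)$. So $\Delta F$ equals the first term in the bound on $\Delta E$, up to $O(\eta|c_1|+\eta|c_2|+\eta^2)$. Therefore $\Delta(E-F)\le O(\eta^2)$.

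Consider a stretch of rounds with $a\ge a_0$ that begins at $\eta=\eta_0$. By Lemma 2(iii), each of its rounds raises $\log(1/\eta)$ by at least a constant times $\eta^2$. Hence

$$E\le O(1/\eta_0)+O(\log(\eta_0/\eta)).$$

On the other hand, $E$ is at least a constant times $a_0^2/\eta$. The stretch must therefore end, and it ends with $\eta\asymp\eta_0$.

*Part (a).* Once $a\le a_0$, (3) and (4) give $\Delta\log\tilde a\le-\tau/2$ and $\Delta\log\tilde\eta\le-\tau/2$, because $C^{(k)}\le\frac14$. The run stays in the range of Theorem 1, and $\sum\tau(a+\eta)=O(1)$. Also

$$\Delta\log\big(\tilde I\,\tilde\rho_1^{-C^{(1)}}\tilde\rho_2^{-C^{(2)}}\big)=O(\tau(a+\eta)).$$

This product thus converges, and it changes by a bounded factor in total. As before $\sum\tau=\infty$, so $a,\eta\to0$, and $\nu\to0$ by (12). Lemma 3 applies.

*Part (c).* Lemma 2(ii) bounds $\nu$ uniformly in $M$. At the first round with $a\le a_0$, we have $\rho_k\asymp M$. We also have $a\asymp1$, because the initial amplitude is fixed and each round changes it by $O(1/M)$. Hence $\Lambda\asymp M^{2-C}$ and $K\asymp M^{(2-C)\beta}=M^{1-2\beta}$.

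*Part (b).* Suppose the regrets are bounded. By Lemma 2, $\sum a^2<\infty$ and $a>0$ throughout. Clipping stops, and $\eta$ tends to a positive limit with $\eta^2\sigma^2<3$. Thus eventually $E\asymp a^2$ and $\Delta E=O(a^3)$.

The linearized round has determinant $1$ and trace $2-\eta^2\sigma^2\in(-1,2)$. Its eigenvalues are $e^{\pm i\varphi}$ with $0<\varphi<2\pi/3$, so it has no eigenvalue $1$ on cubic forms. There is therefore a cubic form $F$, smooth in the norms, with $\Delta(E-F)=O(a^4)$. Then $\Delta\log(E-F)=O(a^2)$ is summable, which contradicts $a\to0$. ∎

**Proof of Theorem 4.** In a run with unbounded regrets, Lemma 2(ii) gives $\eta\to0$ and an eventual bound on $|\nu|$ that depends only on the game.

*Part (a).* Fix a small $a_0$. While $a\le a_0$, (4) and (12) give $|\Delta\log\tilde I|=O(|\Delta\log\tilde\eta|)$. Every late entry into this region has $a\ge a_0/2$. So $a$ is always at least a constant times a fixed power of $\eta$. By Lemma 2(iii), there is $\delta\in(0,\frac14)$ with $\rho_k\ge t^{2\delta}$ for large $t$.

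Suppose $\varepsilon_T=O(T^{\delta-1})$. Then $\sum_{t\le T}t^\gamma v_k^t=O(T^{\gamma+\delta})$, and partial summation gives $\sum_{t\le T}v_k^t=O(T^\delta)$. Each round moves $v_k$ by $O(t^{-2\delta})$. Summing over the $\lceil T^{3\delta/2}\rceil$ rounds after $T$ shows that $v_k^T\to0$.

Clipping therefore stops, and (7) gives $D_k=O(T^\delta)$. This contradicts $D_k=\rho_k(b_k+o(1))$ for a player with $b_k\ne0$.

Now suppose the run from $(MR_1,MR_2)$ has bounded regrets. Then $a\to0$ and $\sum\tau<\infty$ by Lemma 2(iii). For large $M$, Theorem 1 eventually applies, and (4) gives $\tilde I$ a positive limit. This contradicts $a\to0$.

*Part (b).* If the regrets are bounded, then $a\to0$ and clipping stops, so (7) gives $\varepsilon_T=O(1/T)$.

Otherwise, note that $|x_k|\ge n^{-1/2}$ implies $h_k\le|b_k|^2/2$. By Lemma 2(i),

$$\Delta E\le(|b|^2/2+o(1))(\kappa_1+\kappa_2).$$

Hence $\limsup a=O(|b|)$, with a constant that is uniform for small $b$. The run eventually stays in the range of Theorem 1, where $C(\nu)=\frac12\cosh\nu\cdot\mathrm{Id}+O(|b|^2)$.

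Equations (4) and (12) now give $I=O(\eta^{-1/2-O(|b|)})$. Thus $a^2=O(\eta^{3/2-O(|b|)})\to0$, and Lemma 2(iii) gives $\rho_k=O(T^{2/7+O(|b|)})$. Partial summation in (7) bounds $\varepsilon_T$ by $O((\rho_1+\rho_2)/T)$. ∎

**Proof of Theorem 5.** We may prescribe fully mixed $x_k^*$, the values $\sigma_j$, and any $b_k$ with $|b_k|^2=nm_k^2-1$. To do so, rotate the basis of $(x_k^*)^\perp$ and define $A_0$ by its singular value decomposition.

*The block.* Take $x_1^*=(\frac12,\frac14,\frac14)$, $b_1=(0,8^{-1/2})$ and $\sigma_1=1$. Choose an irrational $\sigma_2<2$ such that $\omega=1/(8(4-\sigma_2^2))$ is slightly below $\frac32$. For $b_2=0$,

$$C^{(1)}=\begin{pmatrix}\frac14+\omega&0\\-2\omega&\frac18\end{pmatrix},\qquad C^{(2)}=\tfrac14\mathrm{Id}.$$

Both modes are stable. The exponent $\beta_1=1/(\frac72-\omega)$ lies in $(\frac12-\delta,\frac12)$, and $\beta_2=\frac8{29}<0.28$. These facts persist for small $b_2$.

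At $b_2=0$, the differential equation underlying (5) and (12) is $\dot\nu=-\sinh\nu$ together with

$$\frac{\dot p_1}{p_1}-\frac{\dot p_2}{p_2}=e^{-\nu}\big[(\tfrac14+3\omega)p_1-\tfrac18p_2\big]+\tfrac14e^\nu(p_1-p_2).$$

For every initial $\nu$, its solution tends to mode 1 if $p_1/p_2>1$, and to mode 2 if $p_1/p_2<\frac1{38}$.

*The first round.* Let $\{i,j\}=\{1,2\}$, let $q>0$ be a constant, and let $\xi>0$ be small. Take $b_2$ of length $\xi$ along mode $j$. Let $\hat x$ be the strategy of player 1 whose $v_1$ has length $q\xi$ along mode $i$. Consider

$$A=\begin{pmatrix}A_0&4M\hat x-A_0\mathbf 1\\-\frac43M\,\mathbf 1^\top&0\end{pmatrix}.$$

Against the uniform strategy, player 1 has utilities $(M\hat x,-M)$, whose mean is zero. Its first regret vector is therefore $M\hat x$ on the block. Player 2's is $M|\hat x|^2\mathbf 1+O(\xi)$ on the block. For large $M$ the added actions are strictly dominated and never acquire positive regret.

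Both norms $\rho_k$ tend to $\frac38M$ as $\xi\to0$. Since $D_2=O(\xi)$, we have $v_2=-b_2+O(\xi/M+\xi^2)$. If the regret vectors are multiplied by $s_1$ and $s_2$, then

$$\frac{p_i}{p_j}=\frac{s_1}{s_2}\cdot\frac{q^2\sigma_i^2}{\sigma_j^2}\,\big(1+O(1/M+\xi)\big).$$

Plain CFR+ has $s_1=s_2=1$. Under IRR, (1) shows that as $\xi\to0$, $s_1$ tends to a limit above $\frac18$ and $s_2\to1-\lambda$. So $s_1/s_2$ tends to a finite limit above $100$.

For the first game take $i=2$, and choose $q$ so that $p_1/p_2\to2$ without IRR. With IRR the limit is below $\frac1{50}$. For the second game take $i=1$, and choose $q$ so that $p_1/p_2\to\frac1{50}$ without IRR. With IRR the limit is above $2$.

*Following the averaged equation.* In each of the four cases, the limiting solution enters any given neighborhood of its stable mode, with $\nu$ near zero, within a finite time $S_0$.

While $\sum\tau\le S_0+1$, equations (3) and (4) change $a$ and $\eta$ by bounded factors. Choosing first $M$ large and then $\xi$ small makes $a+\eta+a^N/\eta$ as small as we wish throughout this period. The increments $\tau$ are also bounded away from zero during it, so the clock reaches $S_0$.

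Equations (5) and (12) form an Euler scheme for the differential equation, with arbitrarily small steps and errors. By the discrete Gronwall inequality, the run enters the attracting region from the proof of Theorem 2. That region can be chosen uniformly for small $\xi$. The run therefore has the exponent of the selected mode. ∎
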